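# Peierls–Nabarro Pinning and Rigid Interfaces in a Three-Dimensional Kac–Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising model on $\mathbb Z^3$ with a Kac interaction that is Gaussian of range $w$ in the longitudinal direction and exponential of range $w_\perp$ in the two transverse directions. Fix any temperature below the mean field critical one. We prove that the Dobrushin interface is rigid when $w$ is large and $w_\perp/w$ exceeds a constant depending on the temperature. At low temperature the two ranges may be equal. The interface is spread over many layers, and it is held in place by a Peierls–Nabarro potential of size $\lambda=e^{-2\pi\Delta w}$, where $i\Delta$ is the first pole of the mean field kink. Under the same assumptions we describe the isotherm in a weak field gradient $\epsilon$. For $\lambda\ll\epsilon\le w^{-3}$ it oscillates sinusoidally with amplitude $4\pi\lambda/\epsilon$, up to a relative error that vanishes as $w$, $w_\perp/w$ and $\epsilon/\lambda$ grow. For $\epsilon\ll\lambda$ it has a first order transition at every layer.

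## 1 Introduction

Spatial coupling brings the iterative decoding threshold of a code very close to the optimal one [2]. To explain this, Hassani, Macris and Urbanke [1] considered a chain of Curie-Weiss systems coupled over a range $w$. Its equilibrium states are kinks. They argued, analytically and numerically, that a kink feels a periodic potential which is exponentially small in $w$, with an exponent fixed by the complex poles of its profile. This potential pins the kink and makes the van der Waals curve oscillate.

In their section on anisotropic Kac limits they replace each Curie-Weiss system by a finite dimensional layer with interaction range $w_\perp$. Convexity then forbids the loops of the isotherm. This leaves open whether the pinning, and the kink states themselves, survive. The question is most delicate for two-dimensional layers. There capillary waves are expected to delocalize an unpinned interface, so a kink state should exist only through an effect smaller than every power of $1/w$. The corrections to mean field theory are only polynomially small.

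We prove that the pinning survives in three dimensions, for every coupling $J>1$, as soon as $w$ is large and $w_\perp$ is at least a constant multiple of $w$. Dobrushin boundary conditions then produce a Gibbs state that is not translation invariant (Theorem 1). In the regime $w_\perp\gg w\gg1$ of [1], its profile converges to the mean field kink. In that regime the potential per column of an interface at height $\xi$ is asymptotically

$$2\lambda\cos2\pi\xi,\qquad \lambda=e^{-2\pi\Delta w}.$$

The prefactor does not depend on $J$, and the minima lie halfway between layers. Both features differ from the near-critical approximation in [1]. A weak field gradient makes this potential visible in the isotherm (Theorem 2).

The proof introduces a Gaussian local field $\Phi$ on a continuous longitudinal axis. The lattice then enters only through a Riemann sum of $\log\cosh\Phi$, whose error is a sum over the complex zeros of $\cosh\Phi$. It therefore suffices to locate one zero to within a fraction of a lattice spacing. This needs only polynomial precision, which reflection positivity provides. The method uses both the analyticity of the longitudinal kernel and the reflection positivity of the transverse one. We do not treat general Kac kernels.

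Rigidity at low temperature is due to Dobrushin [4]. Van Beijeren [5] deduced it from the ordering of a single layer, and Shlosman and Vignaud [6] obtained rigid order-disorder interfaces from reflection positivity. In our model a single layer orders only when $J$ is at least of order $w$. Jiang and Lang [7] recently proved rigidity at all subcritical temperatures for the nearest neighbor model in dimensions $d\ge4$, where capillary waves are bounded. For Kac models, bulk coexistence at finite range was proved in [8, 9], and the continuum kink was studied in [10]. A direct contour estimate between adjacent kinks would ask for $w_\perp^2\lambda\gg1$, that is, for $w_\perp$ exponentially large in $w$.

Weak lattice pinning of diffuse interfaces was predicted by Cahn [3]. A rigorous analogue for a height model over $\mathbb Z^3$ is the theorem of Göpfert and Mack [11]. Our use of infrared bounds to justify mean field equations follows Biskup, Chayes and Crawford [15], and we remove the gradient with the reflection inequalities of [5, 16, 17].

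Section 2 defines the model and states the results. Section 3 studies the kink, and section 4 sets up the representation. The pinning potential is computed in section 5, and the theorems are proved in sections 6 and 7. The appendix contains the correlation inequalities.

## 2 Chain of planar Kac systems

### 2.1 Mean field kink

Let $g(t)=(2\pi)^{-1/2}e^{-t^2/2}$. Fix $J>1$, and let $m>0$ solve $m=\tanh Jm$. The continuum kink has magnetization $\tanh H$, where the local field $H$ solves

$$H=J\,g*\tanh H.\tag{1}$$

Here $g*F(t)=\int_{\mathbb R}g(t-s)F(s)\,ds$, also for complex $t$.

In section 3 we show that (1) has a unique odd, nondecreasing, nonzero solution. It is entire, and the zeros of $\cosh H$ closest to the real axis are two points $\pm i\Delta$. We set

$$\lambda=e^{-2\pi\Delta w},\qquad \alpha(J)=\frac{\sqrt{J\Delta}\,e^{\Delta^2}}{H'(0)}.$$

We also show that $\alpha(J)\to0$ as $J\to\infty$.

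### 2.2 Three-dimensional model

Sites are $i=(x,z)\in\mathbb Z^2\times\mathbb Z$, and $\sigma_i=\pm1$. The formal Hamiltonian, which includes the inverse temperature, is

$$-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j-\sum_{x,z}\epsilon(z-a)\sigma_{x,z},\qquad J_{(x,z),(x',z')}=\frac Jw\,K(x-x')\,g\Big(\frac{z-z'}w\Big).\tag{2}$$

Here $K(x)$ is proportional to $e^{-(|x_1|+|x_2|)/w_\perp}$, with $\sum_xK(x)=1$.

For $\epsilon=0$, take a finite set $\Lambda$ symmetric under $z\mapsto1-z$. The Dobrushin boundary condition is $+1$ for $z\ge1$ and $-1$ for $z\le0$. As $\Lambda\uparrow\mathbb Z^3$, the mean of $\sigma_{0,z}$ has a limit $D(z)$. This profile is nondecreasing and satisfies $D(1-z)=-D(z)$; see the appendix.

For $\epsilon>0$, the gradient holds the interface near height $a$, and varying $a$ amounts to applying a uniform field $-\epsilon a$. Let $\nu^+_{\epsilon,a}$ and $\nu^-_{\epsilon,a}$ be the maximal and minimal Gibbs states. The isotherm is the relation between $a$ and the excess magnetization

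$$M(\nu)=\sum_z\big(\nu(\sigma_{0,z})-\operatorname{sign}z\big),\qquad \operatorname{sign}0=0.$$

### 2.3 Results

For every $\delta\in(0,1)$ there is $c=c(\delta)>0$, and for every $J>1$ there is $A=A(J,\delta)$, such that the following two theorems hold whenever

$$w\ge A,\qquad \rho:=\alpha(J)\,\frac w{w_\perp}\le c.\tag{3}$$

**Theorem 1 (rigidity).** *Under (3),*

$$\lim_{z\to\infty}D(z)\ge(1-\delta)m .$$

*In particular no limit of the Dobrushin measures is translation invariant. If $w\to\infty$ and $w_\perp/w\to\infty$ with $J>1$ fixed, then $D(\lceil wt\rceil)\to\tanh H(t)$ for every real $t$.*

**Theorem 2 (isotherm).** *Assume (3).*

*(a) If $A\lambda\le\epsilon\le w^{-3}$, then for every $a$ and every Gibbs state $\nu$ of (2),*

$$\Big|M(\nu)+2a+\frac{4\pi\lambda}\epsilon\sin2\pi a\Big|\le\delta\,\frac\lambda\epsilon .$$

*(b) If $0<\epsilon\le c\lambda$, then for every integer $a$,*

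$$M(\nu^+_{\epsilon,a})-M(\nu^-_{\epsilon,a})\ge2(1-\delta)m .$$

A jump of $2m$ corresponds to moving the kink by one layer. Since $\alpha(J)\to0$, condition (3) allows any fixed ratio $w_\perp/w$, including $1$, when $J$ is large enough.

## 3 The kink in the complex plane

For odd $F$ we have $g*F(t)=\int_0^\infty k(t,s)F(s)\,ds$, with $k(t,s)=g(t-s)-g(t+s)$. For $t,s>0$ both $k(t,s)$ and $\partial_tk(0,s)$ are positive. Hence, if $F$ is also bounded, nonnegative on $(0,\infty)$ and has a positive limit at $+\infty$, then

$$g*F(t)\asymp\min(t,1),\qquad t>0.\tag{4}$$

Inequalities between odd functions will refer to $(0,\infty)$.

**Lemma 1.** *Equation (1) has a unique odd, nondecreasing, nonzero solution $H$. If $P\ge0$ is odd and continuous, has a finite limit $P(+\infty)\ge Jm$, and satisfies $P\ge Jg*\tanh P$, then $P\ge H$.*

*Proof.* The map $F\mapsto Jg*\tanh F$ preserves odd nondecreasing functions, and it preserves the order among odd functions. Its iterates starting from $J\operatorname{sign}$ decrease. For large $R$, the kernel $Jk$ on $L^2(0,R)$ has top eigenvalue above $1$, as one sees by testing on a constant. A small multiple of its positive eigenfunction, extended by zero and by oddness, is a subsolution. The iterates therefore converge to a nonzero solution $H$. Every odd, nondecreasing, nonzero solution tends to $Jm$ at $+\infty$.

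By (4), $\theta=\inf_{t>0}P/H$ is positive. Suppose $\theta<1$. Then $F=\tanh P-\theta\tanh H$ is nonnegative by concavity and has a positive limit. So $P-\theta H\ge Jg*F\ge\theta'H$ for some $\theta'>0$, a contradiction. This proves the comparison, and uniqueness follows. ∎

By (1), $H$ is entire. In each horizontal strip it is bounded, with its derivatives, and tends uniformly to $\pm Jm$ at the two ends. So $\cosh H$ has finitely many zeros in each strip. It has some zeros by Picard's theorem. Let $\Delta>0$ be their distance from the real axis.

**Lemma 2.** *The only zero of $\cosh H$ with imaginary part $\Delta$ is $i\Delta$. It is simple, and $H'(i\Delta)\ge H'(0)>0$.*

*Proof.* The function $P_y(t)=\operatorname{Re}H(t+iy)$ is odd in $t$. For $0\le y<\Delta$, shifting the contour in (1) shows that $H(\cdot+iy)$ solves (1). For $p\ge0$, away from the poles,

$$\operatorname{Re}\tanh(p+ip')=\frac{\sinh2p}{\cosh2p+\cos2p'}\ge\tanh p .$$

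Thus $P_y\ge0$ implies $P_y\ge Jg*\tanh P_y$, and then $P_y\ge H$ by Lemma 1.

We also have $|P_y(t)-P_{y'}(t)|\le C|y-y'|\min(t,1)$. By (4), $P_y\ge H$ therefore implies $P_{y'}\ge0$ for $y'$ near $y$. The set of $y\in[0,\Delta)$ with $P_y\ge H$ is thus open and closed, and it contains $0$.

It follows that $P_\Delta\ge H$. Since $\cosh H=0$ forces $\operatorname{Re}H=0$, the zero lies at $t=0$. Finally $H'(i\Delta)$ is real and equals $P_\Delta'(0)\ge H'(0)$. ∎

For $J\ge2$, Lemma 1 gives $H_J\ge H_2$, and then $H_J\ge\frac J2H_2$ by (1). Hence $H_J/J\to g*\operatorname{sign}$ locally uniformly in $\mathbb C$ as $J\to\infty$. So $H'(0)\asymp J$, and the real number $H(iy)/i$ tends to infinity for each $y>0$. This gives $\Delta\to0$ and $\alpha(J)\to0$.

**Linear stability.** Put

$$q=\cosh^{-2}H,\qquad \mathcal Lf=f-Jg*(qf),\qquad \|f\|_\kappa=\sup_{t\in\mathbb R}e^{-\kappa|t|}|f(t)| .$$

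Differentiating (1) gives $\mathcal LH'=0$, so $H'>0$ on $\mathbb R$.

**Lemma 3.** *For all small $\kappa>0$, every continuous $f$ with $\|f\|_\kappa<\infty$ satisfies*

$$\Big\|f-\frac{f(0)}{H'(0)}H'\Big\|_\kappa\le C_\kappa\|\mathcal Lf\|_\kappa .$$

*Proof.* At infinity $Jq$ tends to $J(1-m^2)<1$. So $f\mapsto Jg*(qf)$ is a strict contraction plus an operator that is compact by Arzelà–Ascoli. Thus $\mathcal L$ is Fredholm, and it suffices to show that $\mathcal Lf=0$ and $f(0)=0$ imply $f=0$.

Let $I_R=\int H'e^{\kappa\min(|t|,R)}dt$. The equation $\mathcal LH'=0$ gives $I_R\le\theta I_R+C$ with $\theta<1$, uniformly in $R$. Hence $\int H'e^{\kappa|t|}dt<\infty$.

Now $|f|\le Jg*(q|f|)$, and both sides have the same finite integral against $qH'$. They are therefore equal. Evaluating at $0$ gives $f=0$. ∎

## 4 A continuum representation

In sections 4 to 6 we assume that $w$ is large, $\rho\le1$, $|a|\le1$ and $\lambda/w\le\epsilon\le w^{-3}$. Let $\ell$ be the least even integer with $\ell\ge1/\lambda$. We replace $\mathbb Z^2$ by a torus whose side $L$ is an even multiple of $\ell$, and we periodize $K$.

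Constants $C$ may depend on $J$, while constants $C_0$ are absolute. The symbol $o(1)$ refers to $w\to\infty$ at fixed $J$, uniformly in the other parameters. Fix $y_*>3\Delta$ such that $\cosh H$ has no zero with imaginary part $y_*$, and let $\Sigma=\{|\operatorname{Im}t|\le y_*+2\}$.

**Spin measure.** Place layer $z$ at $t_z=(z-a)/w$, and define

$$\tau=g*\operatorname{sign},\qquad \Phi^0(t)=\epsilon wt+\frac Jw\sum_{n\in\mathbb Z}g(n/w)\,\tau(t-n/w),\qquad \tilde\sigma_{x,z}=\sigma_{x,z}-\tau(t_z).$$

To each configuration that differs from $\operatorname{sign}z$ at finitely many sites, assign the weight

$$\exp\Big\{\frac12\sum_{i,j}J_{ij}\tilde\sigma_i\tilde\sigma_j+\sum_{x,z}\Phi^0(t_z)\tilde\sigma_{x,z}\Big\}.\tag{5}$$

The gradient makes the total weight $Z(a)$ finite. The normalized measure has the conditional probabilities of (2), and it is the limit of the measures with finitely many free layers. Its limit points as $L\to\infty$ are Gibbs states. We write $E$ or $E_a$ for expectation, $m_z=E\sigma_{x,z}$, and $M_L(a)$ for the excess magnetization.

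Adding $\epsilon$ to every field shifts the system by one layer. By the FKG inequality, $m_z$ is nondecreasing, and:

(S) *If every field is changed by at most $\epsilon$, the magnetizations in layer $z$ stay in $[m_{z-1},m_{z+1}]$.*

Also, $M_L$ is nonincreasing, $M_L(0)=0$ and $M_L(a+1)=M_L(a)-2$. Hence $|M_L(a)+2a|\le2$.

**Local field.** Let $\mathbb G$ be the law of the centered Gaussian field $\eta_x(t)$ with covariance $\frac JwK(x-x')g(t-t')$. This field is almost surely entire in $t$. Set $\Phi_x=\Phi^0+\eta_x$, and give $(\sigma,\eta)$ the weight

$$\mathbb G(d\eta)\exp\sum_{x,z}\Phi_x(t_z)\tilde\sigma_{x,z}.$$

The spin marginal is (5). Given $\Phi$, the spins are independent with means $\tanh\Phi_x(t_z)$. Conversely,

$$\Phi_x=\Phi^0+\frac Jw\sum_{x'}K(x-x')S_{x'}+\hat\eta_x,\qquad S_x=\sum_z\tilde\sigma_{x,z}\,g(\cdot-t_z),\tag{6}$$

where $\hat\eta$ has law $\mathbb G$ and is independent of $\sigma$.

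Recall the trapezoidal bound $|w^{-1}\sum_zF(t_z)-\int F|\le C_0w^{-2}\int|F''|$. Summing (6) over $x$ and using this bound gives, for $t\in\Sigma$,

$$\sum_x\Phi_x(t)=L^2\big(\epsilon wt+O(w^{-2})\big)+\frac Jw\sum_{x,z}g(t-t_z)\sigma_{x,z}+\sum_x\hat\eta_x(t).\tag{7}$$

The error is deterministic, and the last sum has variance at most $CL^2/w$.

The marginal law of $\eta$ has density $Z(a)^{-1}\exp\sum_xU_x(a)$ with respect to $\mathbb G$, where

$$U_x(b)=\sum_zW_x\Big(\frac{z-b}w\Big),\qquad W_x=\log(2\cosh\Phi_x)-\tau\Phi_x .$$

Neither $\mathbb G$ nor $W_x$ depends on $a$. The whole effect of the lattice is contained in the $1$-periodic function $U_x$.

**Sum rule.** The $a$-derivative of the exponent in (5) is

$$-\epsilon\sum_i\tilde\sigma_i+\frac{L^2}w\sum_z(\Phi^0\tau')(t_z).$$

The function $\Phi^0\tau'$ is odd and entire, with Gaussian decay in $\Sigma$. By Poisson summation its Riemann sum is $O(e^{-2\pi y_*w})=o(\lambda)$. Likewise $w^{-1}\sum_z\tau'(t_z)=2+o(\lambda)$, which integrates to $\sum_z(\tau(t_z)-\operatorname{sign}z)=-2a+o(\lambda)$. Therefore

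$$E\,U_x'(a)=\frac1{L^2}\frac d{da}\log Z(a)=-\epsilon\big(M_L(a)+2a\big)+o(\lambda).\tag{8}$$

The first equality holds for almost every $a$, by Fubini's theorem and the bound (20) below.

**Reflection positivity.** The kernel $K$ is a product of two one-dimensional kernels proportional to $r^n+r^{L-n}$, $0\le n\le L$, with $r=e^{-1/w_\perp}$. Across a plane between sites, such a kernel is a sum of two nonnegative rank one forms. Its Fourier transform is $(1+R^2(2-2\cos p))^{-1}$, with $R^2=r/(1-r)^2\ge w_\perp^2/2$. So $K$ is reflection positive, and on functions with zero sum

$$K(1-K)^{-1}\le2w_\perp^{-2}(\nabla^*\nabla)^{-1},\tag{9}$$

where $\nabla^*\nabla$ is the nonnegative lattice Laplacian. A Gaussian measure with reflection positive covariance is reflection positive [18, §6.2]. Identical single-column factors preserve this property, so the law of $\Phi$ has it. We use two standard consequences [12, 13, 14].

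*Chessboard estimate.* Tile the torus by $n=L^2/\ell^2$ reflected copies of an $\ell\times\ell$ block $B$. For a function $F\ge0$ of $(\Phi_x)_{x\in B}$, with reflected copies $\vartheta_jF$, put

$$\mathfrak z(F)=\Big(E\prod_j\vartheta_jF\Big)^{1/n}.\qquad\text{Then}\qquad E\prod_j\vartheta_jF_j\le\prod_j\mathfrak z(F_j).$$

It follows that $EF\le\mathfrak z(F)$, and that $\mathfrak z$ is subadditive under sums and integrals. It is also monotone and homogeneous, and it obeys the Cauchy–Schwarz inequality. We may therefore use Markov's inequality and union bounds for $\mathfrak z$. A subscript $B$ will denote the average over $x\in B$.

*Gaussian domination.* Regard $S_x$ as a vector in the reproducing kernel Hilbert space of $g$. Then (5) is $\exp\{-\frac J{2w}\langle S,(1-K)S\rangle\}$ times identical single-column factors. For such measures and every deterministic vector-valued $\psi$,

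$$E\exp\Big\{\frac Jw\langle\psi,(1-K)S\rangle\Big\}\le\exp\Big\{\frac J{2w}\langle\psi,(1-K)\psi\rangle\Big\}.$$

With finitely many free layers this is the usual finite dimensional statement, and Fatou's lemma passes it to the limit.

Let $\sum_xf(x)=0$ and $|\omega|=1$. The functional $S\mapsto\operatorname{Re}\omega S(t)$ is represented by a vector $e$ with $\|e\|^2\le g(t-\bar t)\le e^{2(\operatorname{Im}t)^2}$. Take $\psi=(1-K)^{-1}Kf\otimes e$, and include the independent noise in (6). Since $K+K^2(1-K)^{-1}=K(1-K)^{-1}$, (9) gives

$$\log E\exp\sum_xf(x)\operatorname{Re}\omega\Phi_x(t)\le\frac{Je^{2(\operatorname{Im}t)^2}}{w\,w_\perp^2}\,\langle f,(\nabla^*\nabla)^{-1}f\rangle.\tag{10}$$

## 5 The Peierls–Nabarro potential

Write

$$\Phi_x(t)=\epsilon wt+H_w(t)+u_x(t)/w,\qquad Eu_x=0 .$$

By (7), $H_w$ is bounded on $\Sigma$. By (S), the profile $(m_z)$ is within $\ell^1$ distance $4$ of the odd profile at $a=0$. Hence on $\mathbb R$ the function $H_w$ is within $C/w$ of an odd nondecreasing function.

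### 5.1 Fluctuations

**Lemma 4.** *For $t\in\Sigma$, $|\omega|=1$ and $x\in B$,*

$$\log\mathfrak z\big(e^{\theta\operatorname{Re}\omega(u_x-u_B)(t)}\big)\le C_0\theta^2J\Delta\,e^{2(\operatorname{Im}t)^2}(w/w_\perp)^2\qquad(\theta\ge0),\tag{11}$$

$$\log\mathfrak z\big(e^{\theta\operatorname{Re}\omega u_B(t)}\big)\le\theta J\sum_z|g(t-t_z)|(m_{z+1}-m_{z-1})+o(1)\qquad(0\le\theta\le\sqrt\ell).\tag{12}$$

*Proof.* For (11), apply (10) with $f$ equal to $\theta w$ times the sum of the reflected copies of $1_{\{x\}}-\ell^{-2}1_B$. Effective resistances within $B$ are at most $C_0\log\ell$. Thomson's principle therefore gives $\langle f,(\nabla^*\nabla)^{-1}f\rangle\le C_0n\theta^2w^2\log\ell$. Finally $\log\ell\le7\Delta w$.

For (12), the product of the reflected copies is $\exp\{\theta\ell^{-2}\sum_x\operatorname{Re}\omega u_x(t)\}$, to which we apply (7). The noise contributes at most $C\theta^2w/\ell^2=o(1)$. The spin term changes each field by at most $C\theta\ell^{-2}\le\epsilon$, so (S) applies while this term is switched on. Integrating the logarithmic derivative gives (12). ∎

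The sum in (12) is bounded, since $\sum_z(m_{z+1}-m_{z-1})=4$. For $j\in\mathbb Z$, let $N_{x,j}$ be the maximum of $|u_x|$ on the rectangle

$$Q_j=\{|\operatorname{Re}t-j|\le2,\ |\operatorname{Im}t|\le y_*+1\}.$$

The function $e^{\theta|u_x|}$ is subharmonic, so $e^{\theta N_{x,j}}$ is at most its integral over the unit neighborhood of $Q_j$. Lemma 4 with $\omega=\pm1,\pm i$ and Cauchy–Schwarz now give

$$\mathfrak z(e^{\theta N_{x,j}})\le Ce^{C\theta^2},\qquad0\le\theta\le w.\tag{13}$$

**Lemma 5.** *Let $R_x(t)=\Phi_x(t)-\epsilon wt-Jg*\tanh\Phi_x(t)$. Then $\mathfrak z(|R_B(t)|)\le Cw^{-2}$ on $\Sigma$.*

*Proof.* Define $\tilde R_x$ by replacing the convolution with its Riemann sum over the points $t_z$. The trapezoidal bound, Cauchy's estimates and (13) give $\mathfrak z(|R_x-\tilde R_x|)\le Cw^{-2}$.

By (7), $\sum_x\tilde R_x(t)$ is a constant of size $O(L^2w^{-2})$ plus

$$\sum_x\hat\eta_x(t)+\frac Jw\sum_{x,z}g(t-t_z)\big(\sigma_{x,z}-\tanh\Phi_x(t_z)\big).$$

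Both sums are subgaussian with variance parameter $CL^2$. For the second this is Hoeffding's lemma, applied conditionally on $\Phi$. Hence $\mathfrak z(\exp\{\ell|\tilde R_B(t)-r_0|\})\le C$ for some constant $r_0=O(w^{-2})$. As $1/\ell\le w^{-2}$, the lemma follows. ∎

### 5.2 The mean profile

Fix $\kappa>0$ such that Lemma 3 holds for $\kappa$ and $3\kappa$.

**Lemma 6.** *We have $\|H_w-H\|_\kappa\le C/w$, and $|H_w-H|\le C/w$ on $Q_0$. Moreover $H_w\to H$ locally uniformly in the interior of $\Sigma$. There is $T_0$ such that $\pm\operatorname{Re}H_w(t)\ge Jm/2$ when $\pm\operatorname{Re}t\ge T_0$ and $|\operatorname{Im}t|\le y_*$.*

*Proof.* Lemma 5 and (13) give, on $\Sigma$,

$$H_w=Jg*\tanh(H_w+\epsilon w\,\cdot\,)+O(1/w).\tag{14}$$

By Montel's theorem the functions $H_w$ have subsequential limits. Each limit is an odd nondecreasing solution of (1), so it is $H$ or $0$.

To exclude $0$, let $f=1_{[-T,T]}$ and $\psi=\frac Jw\sum_zf(t_z)g(\cdot-t_z)$. Adding $s\psi$ to every $\eta_x$ is a Cameron–Martin shift of squared norm $s^2L^2\sum_zf(t_z)\psi(t_z)$. Make this change of variables in $Z(a)$ and apply Jensen's inequality. Adding the inequalities for $s$ and $-s$ and letting $s\to0$, we get

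$$\sum_z\psi(t_z)^2\,E\cosh^{-2}\Phi_x(t_z)\le\sum_zf(t_z)\psi(t_z).$$

If $H_w\to0$, this yields $J\int(g*f)^2\le\int f\,(g*f)$. That is false for large $T$, because $J>1$. Thus $H_w\to H$.

Next let $s_w\to+\infty$, with $\epsilon ws_w\to h\in[0,\infty]$. Any limit $G$ of $H_w(\cdot+s_w)$ is nondecreasing on $\mathbb R$, is at least $Jm$, and solves $G=Jg*\tanh(G+h)$. Its limits at both ends equal the unique positive root of $G=J\tanh(G+h)$. So $G$ is constant, and $G=Jm$ if $h=0$. The same holds at $-\infty$ with signs reversed. This proves the last claim, and also $\sup_{-w\le t\le w}|H_w-H|\to0$.

Finally put $d=H_w-H$. By (14),

$$\|\mathcal Ld\|_\kappa\le C/w+C\|d^2\|_\kappa\le C/w+o(1)\|d\|_\kappa .$$

Since $d(0)=O(1/w)$, Lemma 3 gives $\|d\|_\kappa\le C/w$. Subtracting (1) from (14) extends the bound to $Q_0$. ∎

In particular, for bounded $t_z$,

$$m_z=E\tanh\Phi_x(t_z)=\tanh H(t_z)+o(1).\tag{15}$$

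We measure the displacement of the kink, in lattice units, at its center and at its pole:

$$v_x=w(\Phi_x-H),\qquad X_x=-\frac{v_x(0)}{H'(0)},\qquad Y_x=-\frac{v_x(i\Delta)}{H'(i\Delta)}.$$

By (11), Lemma 2 and the definition of $\rho$,

$$\mathfrak z\big(e^{2\pi|X_x-X_B|/\rho}\big)+\mathfrak z\big(e^{2\pi|Y_x-Y_B|/\rho}\big)\le C_0.\tag{16}$$

The next lemma says that the block average is a pure translation of the kink.

**Lemma 7.** *We have*

$$\mathfrak z\big(\|v_B+X_BH'\|_{3\kappa}\big)+\mathfrak z(|Y_B-X_B|)\le C/w.\tag{17}$$

*Proof.* Taylor's formula gives

$$|\mathcal Lv_x(t)-wR_x(t)|\le\epsilon w^2|t|+\frac Cw\int|g(t-s)|\,v_x(s)^2ds .$$

By (13) and Lemma 6, $\mathfrak z(v_x(s)^2)\le Ce^{2\kappa|s|}$. With Lemma 5 we obtain, on $\Sigma$,

$$\mathfrak z(|\mathcal Lv_B(t)|)\le Cw^{-1}e^{2\kappa|\operatorname{Re}t|}.$$

The function $\mathcal Lv_B$ is entire. Bounding its local maxima by area integrals and summing gives $\mathfrak z(\|\mathcal Lv_B\|_{3\kappa})\le C/w$.

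Lemma 3 now bounds $f=v_B+X_BH'$. For the second term, use

$$H'(i\Delta)(X_B-Y_B)=f(i\Delta)=\mathcal Lv_B(i\Delta)+Jg*(qf)(i\Delta).\qquad∎$$

### 5.3 The first zero

**Proposition 8.** *We have*

$$\mathfrak z\Big(\sup_b\big|U_B'(b)-4\pi\lambda\sin2\pi(X_B+b)\big|\Big)\le\lambda\,\big(C_0\rho+o(1)\big).\tag{18}$$

The kink sits at height $\xi=X_B+a$. So (18) identifies $-U_B(a)$ with $2\lambda\cos2\pi\xi$, up to the stated error and a term that does not involve the lattice.

*Proof.* Let $\mathcal G_x$ be the event that $N_{x,j}\le w^{3/4}+\epsilon w|j|$ for all $j$. Taking $\theta=\sqrt w$ in (13),

$$\mathfrak z(\mathcal G_x^c)\le C\epsilon^{-1}e^{Cw-w^{5/4}}\le\lambda^6.\tag{19}$$

We have

$$U_x'(b)=-\frac1w\sum_zW_x'\Big(\frac{z-b}w\Big),\qquad W_x'=\Phi_x'(\tanh\Phi_x-\tau)-\tau'\Phi_x .$$

The inequality $1-\tanh p\le2e^{-2p}$ and Cauchy's estimate give $\sup_b|U_x'(b)|\le C\sum_je^{-\epsilon|j|+N_{x,j}}$. Hence

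$$\mathfrak z\big(\sup_b|U_x'(b)|^2\big)\le C\epsilon^{-2}.\tag{20}$$

Now assume $\mathcal G_x$, and consider the strip $|\operatorname{Im}t|\le y_*$. For $\pm\operatorname{Re}t\ge T_0$, Lemma 6 gives

$$\pm\operatorname{Re}\Phi_x(t)\ge Jm/4+\epsilon|\operatorname{Re}t| .$$

On the rest of the strip, $\Phi_x=H+o(1)$. By Rouché's theorem and Lemma 2, $\cosh\Phi_x$ has a simple zero $\zeta_x=i\Delta+o(1)$. Its other zeros in the upper half of the strip are bounded in number, and their imaginary parts exceed $\Delta$ by a fixed amount.

The poles of $W_x'$ are these zeros, and the residues are their multiplicities. Also, $W_x'$ decays exponentially at the ends of the strip, and $\int_{\operatorname{Im}t=y_*}|W_x'|\le C/\epsilon$. Since $\int_{\mathbb R}W_x'=0$, Poisson summation reads

$$U_x'(b)=-2\operatorname{Re}\sum_{k\ge1}\int_{\mathbb R}W_x'(t)\,e^{2\pi ik(wt+b)}dt .$$

Move the contour to $\operatorname{Im}t=y_*$. The new integrals total $O(\lambda^3/\epsilon)=o(\lambda)$. The residues at the other zeros, and those at $\zeta_x$ with $k\ge2$, also total $o(\lambda)$. Thus, uniformly in $b$,

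$$U_x'(b)=4\pi\operatorname{Im}e^{2\pi i(w\zeta_x+b)}+o(\lambda).$$

Put $N=1+N_{x,0}$, so that $|v_x|\le CN$ on $Q_0$. The equation $\Phi_x(\zeta_x)=H(i\Delta)$ gives first $w|\zeta_x-i\Delta|\le CN$, and then

$$w(\zeta_x-i\Delta)=Y_x+O(N^2/w).$$

Therefore $|e^{2\pi iw\zeta_x}-\lambda e^{2\pi iY_x}|\le C\lambda e^{CN}/w$ on $\mathcal G_x$. We bound this by (13). Outside $\mathcal G_x$ we use (13), (19), (20) and Cauchy–Schwarz. Together these give

$$\mathfrak z\Big(\sup_b\big|U_x'(b)-4\pi\lambda\operatorname{Im}e^{2\pi i(Y_x+b)}\big|\Big)=o(\lambda).$$

It remains to replace $Y_x$ by the real number $X_B$. We have

$$|e^{2\pi iY_x}-e^{2\pi iX_B}|\le\big(e^{2\pi|Y_x-Y_B|}-1\big)+e^{2\pi|Y_x-Y_B|}\big(e^{2\pi|Y_B-X_B|}-1\big).$$

The first term has $\mathfrak z\le C_0\rho$, by (16) and $e^s-1\le\rho(e^{s/\rho}-1)$. The second has $\mathfrak z=o(1)$, by (17), (13), $e^s-1\le\sqrt s\,e^{2s}$ and Cauchy–Schwarz. Averaging over $x\in B$ proves (18). ∎

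## 6 Oscillations of the isotherm

We prove Theorem 2(a). Let $\beta=\sqrt{\lambda/\epsilon}\le A^{-1/2}$. In view of (8) and (18), we must show that $X_B$ is small. The function $y(a)=E_aX_x$ is $1$-periodic, and $y(0)=0$ by symmetry.

By (7), the spin part of $\sum_xX_x$ is $-\frac J{H'(0)}\sum_{x,z}g(t_z)\sigma_{x,z}$. Put $\theta=\beta\epsilon H'(0)/J$. Tilting by $e^{\pm\theta\sum X_x}$ changes each field by at most $\beta\epsilon$. By FKG, its effect on the spins is at most that of replacing $a$ by $a\pm\beta$. That replacement changes the sequence $g(t_z)$ by at most $C\beta$ in $\ell^1$. As in Lemma 4, we get

$$\frac1{\theta L^2}\log E_ae^{\pm\theta\sum_xX_x}\le\pm y(a\pm\beta)+C(\beta+1/w).\tag{21}$$

The sum of the two relative entropies between the laws of $\Phi$ at $a$ and $a'$ is

$$(E_{a'}-E_a)\sum_x\big(U_x(a')-U_x(a)\big).$$

By (18) this is at most $C\lambda L^2$. The entropy inequality and (21) give, for all $a,a'$,

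$$y(a')\le y(a+\beta)+C(\beta+1/w)+C\lambda/\theta .$$

Here $\lambda/\theta\le C\beta$. Since $y(0)=0$, we conclude that $\sup|y|\le C(\beta+1/w)$.

Now (21) says that $\mathfrak z(e^{\pm\theta\ell^2X_B})\le\exp\{C\theta\ell^2(\beta+1/w)\}$. As $\theta\ell^2\ge w$, Jensen's inequality gives $E|X_B|\le C(\beta+1/w)$. Inserting this in (18) and (8),

$$\big|\epsilon(M_L(a)+2a)+4\pi\lambda\sin2\pi a\big|\le\lambda\big(C_0\rho+C\beta+o(1)\big).$$

By continuity and periodicity this holds for all $a$. The right side is at most $\delta\lambda$ for suitable $c$ and $A$.

The bound passes to limits $L\to\infty$, since $|m_z-\operatorname{sign}z|\le Ce^{-2\epsilon|z|}$ for $|a|\le1$. By Lemma 11, any Gibbs state at $a$ lies between such limits at $a+s$ and $a-s$, for every $s>0$. Letting $s\to0$ completes the proof. ∎

## 7 Pinning and rigidity

For $T>0$ put

$$\chi=g*1_{[-T,T]},\qquad V_x=\sum_z\chi(z/w)\,\sigma_{x,z}.$$

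The function $\chi$ is even, takes values in $(0,1)$, and has negative derivative on $(0,\infty)$.

**Proposition 9.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. If $\rho\le c$ and $w$ is large, depending on $J,\delta,T$, then*

$$\nu^+_{\epsilon,0}(V_0)\ge(1-\delta)H(T)/J\qquad\text{for all }0<\epsilon\le c\lambda.\tag{22}$$

*Proof.* Apply Lemma 10 to the reflection $z\mapsto-z$, with plus boundary conditions. It shows that the left side of (22) is nonincreasing in $\epsilon$. So we may take $\epsilon=c\lambda$. We work on the torus with $a=0$. We will choose a small $\beta<1/4$ first, and then $c\le\beta^2/4$, both depending only on $\delta$.

**Good blocks.** Let $k=\lceil2/\beta\rceil$. Call $B$ good if

1. the supremum in (18) is at most $\beta^2\lambda$;
2. $U_B(b)-U_B(0)\le\beta^2\lambda$ for $b=1/k,2/k,\dots,1$;
3. the average of $|X_x-X_B|$ over $B$ is at most $\beta/2$.

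By (8) and $|M_L(a)+2a|\le2$,

$$\mathfrak z\big(e^{\ell^2(U_B(b)-U_B(0))}\big)=\big(Z(b)/Z(0)\big)^{\ell^2/L^2}\le e^{\ell^2(2\epsilon+o(\lambda))}.$$

Since $\lambda\ell^2\to\infty$, the failure of condition 2 has $\mathfrak z=o(1)$. With (18) and (16) we obtain

$$\mathfrak z(B\text{ is bad})\le C_0\rho/\beta^2+o(1).\tag{23}$$

On a good block, conditions 1 and 2 give $\cos2\pi X_B-\cos2\pi(X_B+b)\le\beta^2$ for the listed $b$. Choose $b$ so that $X_B+b$ is within $1/k$ of $\mathbb Z+\frac12$. Then $1+\cos2\pi X_B\le6\beta^2$, so $X_B$ is within $\beta$ of a half-integer.

**Peierls argument.** Consider all translates of $B$ by $(\ell/2)\mathbb Z^2$. Adjacent translates share half their sites. If both are good, condition 3 shows that their averages differ by at most $2\beta$. They are therefore near the same half-integer.

Among any $j$ translates, at least $j/4$ belong to one tiling. By the chessboard estimate they are all bad with probability at most $\mathfrak z(B\text{ is bad})^{j/4}$.

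Suppose two blocks are not joined by a path of good blocks. Then some $*$-connected set of bad blocks contains or surrounds one of them, or winds around the torus. Summing over these sets as usual (see [14, Lemma 6.6]), the probability of this event is at most

$$p=C_0\,\mathfrak z(B\text{ is bad})^{1/4},$$

uniformly in $L$ and in the two blocks.

By (15) and summation by parts, $J\sum_zg(t_z)(m_{z+1}-m_{z-1})\to2H'(0)$. Since $EX_B=0$, (12) gives $Ee^{\pm X_B}\le e^3$. Let a bar denote the average over the torus. Then

$$E|\bar X|\ge E\big[\operatorname{sign}(X_B)\,\bar X\big]\ge(\tfrac12-\beta)(1-p)-C_0\sqrt p .$$

By (23), we can choose $\beta$ and $c$ so that this is at least $\frac12(1-\delta/2)$ for large $w$.

**Return to the spins.** Integrate (6) over $[-T,T]$ and average over $x$. The odd terms vanish, leaving

$$\int_{-T}^T\bar v=J\bar V+\frac w{L^2}\sum_x\int_{-T}^T\hat\eta_x .$$

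The last term tends to zero in $L^1$ as $L\to\infty$. By (17), the left side is $-2H(T)\bar X+o(1)$ in $L^1$. Hence $\liminf_LE|\bar V|\ge(1-\delta)H(T)/J$ for large $w$.

Let $\nu$ be a limit of the torus measures. For any fixed square, $E|\bar V|$ is at most the mean absolute value of the average of $V$ over that square. Let $L\to\infty$ and then let the square grow. By the ergodic theorem, the mean of $|\nu'(V_0)|$ over the transversally ergodic components $\nu'$ of $\nu$ is at least $(1-\delta)H(T)/J$.

These components are Gibbs states, and $\nu^-_{\epsilon,0}(V_0)=-\nu^+_{\epsilon,0}(V_0)$ by symmetry. So $|\nu'(V_0)|\le\nu^+_{\epsilon,0}(V_0)$, which proves (22). ∎

**Proof of Theorem 2(b).** By translation we may take $a=0$. Since $\chi\le1$ and the two states are ordered,

$$M(\nu^+_{\epsilon,0})-M(\nu^-_{\epsilon,0})\ge2\nu^+_{\epsilon,0}(V_0).$$

Apply (22) with $\delta/2$, and with $T$ so large that $H(T)/J\ge(1-\delta/2)m$. ∎

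**Proof of Theorem 1.** Let $D_{\Lambda,\epsilon}(z)$ be the Dobrushin profile in $\Lambda$ in the presence of the field $\epsilon(z-\frac12)$. Let $\nu$ be an infinite volume limit of these measures. By Lemma 11,

$$\nu^+_{\epsilon,1}\preceq\nu\preceq\nu^-_{\epsilon,0}.\tag{24}$$

Write $s_0=(1-\delta)H(T)/J$. For $0<\epsilon\le c\lambda$, (22) and (24) give

$$\sum_z\chi\Big(\frac{z-1}w\Big)\nu(\sigma_{0,z})\ge s_0,\qquad\sum_z\chi\Big(\frac zw\Big)\nu(\sigma_{0,z})\le-s_0 .$$

The differences $\gamma_z=\chi(\frac{z-1}w)-\chi(\frac zw)$ satisfy $\gamma_{1-z}=-\gamma_z$. For $z\ge1$ they are positive, with sum less than $1$. Subtracting the two inequalities gives $\sum_{z\ge1}\gamma_z\nu(\sigma_{0,z})\ge s_0$.

For $z\ge1$ the profile $D_{\Lambda,\epsilon}(z)$ decreases as $\Lambda$ grows, so it obeys the same bound in every finite $\Lambda$. Let $\epsilon\to0$ at fixed $\Lambda$, and then let $\Lambda\uparrow\mathbb Z^3$. We obtain

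$$\sum_{z\ge1}\gamma_zD(z)\ge(1-\delta)H(T)/J.\tag{25}$$

Since $D$ is nondecreasing, (25) with $\delta/2$ and large $T$ proves the first claim.

For the second claim, take $\epsilon=c\lambda$ and $t>0$. Monotonicity in $\epsilon$, (24) and (15) give $D(\lceil wt\rceil)\le\tanh H(t)+o(1)$. By Helly's theorem the functions $D(\lceil w\,\cdot\,\rceil)$ have subsequential limits $\tilde D$. These are nondecreasing and at most $\tanh H$ on $(0,\infty)$.

When $w_\perp/w\to\infty$ we may let $\delta\to0$ in (25). This gives

$$\int_0^\infty(-\chi')\,\tilde D\ \ge\ \frac{H(T)}J=\int_0^\infty(-\chi')\tanh H,$$

where the equality follows from (1). So $\tilde D=\tanh H$ almost everywhere on $(0,\infty)$. Monotonicity, symmetry and the continuity of $H$ give convergence at every real $t$. ∎

## 8 Conclusion

For the kernels (2) under condition (3), the kink states of the mean field chain persist in three dimensions. The oscillations of the isotherm persist when the gradient is large compared with $\lambda$. When it is small compared with $\lambda$, they are replaced by layering transitions, in agreement with the convexity argument of [1].

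The prefactor of the potential comes from the residue $1$ at a simple zero, which suggests that it does not depend on the window. Our proof does not cover the uniform window of [1], but a heuristic comparison is possible. There the pole lies $\pi(w+\frac12)/(2Jm)$ lattice spacings from the real axis, and a potential $2\lambda\cos2\pi\xi$ corresponds to a field amplitude $2\pi\lambda/m$. For $J=1.4$ and $w=4$ this is about $9.4\times10^{-17}$. The numerical value in [1, Table 2] is $1.0\times10^{-16}$.

Three questions remain open. We expect rigidity for every $J>1$ at any fixed ratio $w_\perp/w$, once $w$ is large. Our approach would then need a central limit theorem for $X_x-X_B$ in place of the smallness in (16). We have not treated compactly supported kernels. Finally, we have not shown that the equilibrium crystal shape has a facet.

## 9 Appendix

Let $i\mapsto\bar i$ be one of the reflections $z\mapsto-z$ or $z\mapsto1-z$. For $i$ on or above the mirror put

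$$\mathsf s_i=(\sigma_i+\sigma_{\bar i})/2,\qquad \mathsf d_i=(\sigma_i-\sigma_{\bar i})/2 .$$

The following is the reflected form of the Lebowitz inequalities [5, 16, 17].

**Lemma 10.** *Consider a finite symmetric volume with the couplings (2). Suppose the fields, including boundary fields, satisfy $h_i\ge|h_{\bar i}|$ on and above the mirror. Then $\operatorname{Cov}(\mathsf d_i,\mathsf d_j)\ge0$ and $\operatorname{Cov}(\mathsf s_i,\mathsf d_j)\le0$.*

*Proof.* Above the mirror, $J_{ij}\ge J_{i\bar j}\ge0$. Condition on $\mathcal A=\{i:\mathsf d_i\ne0\}$. Then $\mathsf d$ on $\mathcal A$ and $\mathsf s$ on its complement are independent Ising ferromagnets with nonnegative fields.

By the Griffiths inequalities, the logarithms of both partition functions are supermodular in $\mathcal A$. So the law of $\mathcal A$ satisfies the FKG lattice condition. The same inequalities show that $E(\mathsf d_i\mid\mathcal A)$ increases with $\mathcal A$, that $E(\mathsf s_i\mid\mathcal A)$ decreases, and that $\operatorname{Cov}(\mathsf d_i,\mathsf d_j\mid\mathcal A)\ge0$. Both claims follow. ∎

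Imposing Dobrushin values on a pair $i,\bar i$ amounts to an infinite field on $\mathsf d_i$. Hence, for $z\ge1$, $D_{\Lambda,\epsilon}(z)$ increases with $\epsilon$ and decreases as $\Lambda$ grows. In particular $D$ exists. Translating a box and its boundary condition down by one layer raises all fields, when frozen spins are counted as infinite fields. By FKG, $D(z+1)\ge D(z)$.

**Lemma 11.** *If $\epsilon>0$ and $a<a'$, every Gibbs state at $a$ stochastically dominates every Gibbs state at $a'$.*

*Proof.* The states $\nu^\pm_{\epsilon,a}$ decrease with $a$, so it suffices to prove uniqueness for almost every $a$. Fix all other parameters.

In $\Lambda=[-n,n]^3$, give every boundary spin the value $s\in[-1,1]$. Let $Z^s$ and $\langle\cdot\rangle^s$ be the partition function and expectation, and put $b_i=\sum_{j\notin\Lambda}J_{ij}$. Then

$$F(a):=\log\frac{Z^1}{Z^{-1}}=\int_{-1}^1\sum_{i\in\Lambda}b_i\langle\sigma_i\rangle^s\,ds .$$

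For $a$ in a bounded interval, $|\langle\sigma_{x,z}\rangle^s-\operatorname{sign}z|\le Ce^{-2\epsilon|z|}$. So $F$ varies by $o(n^2)$ on that interval. On the other hand, for $|z|\le n$,

$$-F'(a)=\epsilon\sum_i\big(\langle\sigma_i\rangle^1-\langle\sigma_i\rangle^{-1}\big)\ge\epsilon n^2\big(\nu^+_{\epsilon,a}-\nu^-_{\epsilon,a}\big)(\sigma_{0,z}).$$

Thus for almost every $a$ the two ordered states have the same magnetizations, and so they coincide. ∎
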